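\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{indentfirst}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{remark}[Theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{The sharp monotonicity threshold for scalar mean field type FBSDEs with nonlinear drivers and for their master equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scalar mean field type FBSDEs with additive, possibly degenerate, idiosyncratic and common noises. The forward drift is linear and nonincreasing in the backward variable. The driver and the terminal value are Lipschitz functions $\varphi(x,\bar x)$ of the state and its conditional mean, with $\partial_x\varphi\ge0$ and $-\vartheta\,\partial_x\varphi\le\partial_{\bar x}\varphi\le\kappa\,\partial_x\varphi$. For coefficients affine in $x$ with deterministic slope, Hua and Luo obtained well-posedness on every horizon when $\vartheta\le1$, whatever $\kappa$. We prove that the nonlinear class is well-posed if and only if
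\[
\vartheta\le 1\quad\text{when }\kappa\le1,\qquad\qquad \vartheta\le\frac{\kappa}{2e^{(\kappa-1)/2}-1}\quad\text{when }\kappa\ge1 .
\]
This includes strategic substitutes of arbitrary strength ($\kappa=\infty$, $\vartheta=0$). For smooth deterministic coefficients and constant volatilities, the same condition gives a unique global classical solution of the master equation on the Wasserstein space. Beyond the threshold, we construct smooth convex mean field games without common noise that have at least three equilibria, for any level of idiosyncratic noise.
\end{abstract}

\noindent\textbf{MSC-classification}: 60H30, 49N80, 91A16.

\section{Introduction}

The stochastic maximum principle turns a convex mean field game into a forward-backward system whose coefficients depend on the law of the solution (see \cite{CD}). With Lipschitz coefficients this system is well-posed for a short time, but on a long horizon some structure is needed. In the simplest class of games, each agent steers a real state at a quadratic cost and feels the others through their average. This leads to the mean field type FBSDE
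\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
X_t&=\xi+\int_0^t\big[b_1(s)X_s+b_2(s)Y_s\big]ds+\int_0^t\sigma_s\,dW_s+\int_0^t\sigma^0_s\,dW^0_s,\\
Y_t&=h(X_T,\bar X_T)+\int_t^T\big[f(s,X_s,\bar X_s)+f_2(s)Y_s\big]ds-\int_t^TZ_s\,dW_s-\int_t^TZ^0_s\,dW^0_s,
\end{aligned}\right.
\end{equation}
where $b_2\le0$, the functions $f$ and $h$ are marginal costs, and $\bar X_t$ is the mean of $X_t$ given the common noise $W^0$.

Building on the decoupling field method of \cite{MWZZ,HL0}, Hua and Luo \cite{HL} found pointwise sign conditions that give global solvability. They added common noise in \cite{HL2}. For \eqref{FBSDE} with deterministic coefficients, their conditions read
\begin{equation}\label{HLcond}
\partial_x\varphi\ge0,\qquad \partial_x\varphi+\partial_{\bar x}\varphi\ge0,\qquad \varphi=f,h .
\end{equation}
They also require $\varphi$ to be affine in $x$, with a deterministic slope that does not depend on $\bar x$. The means then solve a closed system and the master equation is finite dimensional. This avoids a uniform Lipschitz estimate on the Wasserstein space, which \cite{HL} identifies as the obstacle in the general case.

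The purpose of this paper is to determine exactly what remains of \eqref{HLcond} without linearity. The relevant quantity is $-\partial_{\bar x}\varphi/\partial_x\varphi$, the slope of an agent's preferred position as a function of the mean. Positive slopes describe strategic complements and negative slopes describe strategic substitutes. Condition \eqref{HLcond} allows all slopes in $(-\infty,1]$. We prove that the nonlinear Lipschitz systems \eqref{FBSDE} with slopes in $[-\kappa,\vartheta]$ are all well-posed if and only if $\vartheta\le\vartheta^*(\kappa)$, where
\begin{equation}\label{threshold}
\vartheta^*(\kappa)=1\ \ (0\le\kappa\le1),\qquad
\vartheta^*(\kappa)=\frac{\kappa}{2e^{(\kappa-1)/2}-1}\ \ (1\le\kappa<\infty),\qquad \vartheta^*(\infty)=0 .
\end{equation}
The function $\vartheta^*$ decreases strictly on $[1,\infty]$. For instance, $\vartheta^*(2)\approx0.87$, $\vartheta^*(5)\approx0.36$ and $\vartheta^*(10)\approx0.056$. So \eqref{HLcond} does not suffice for nonlinear coefficients. Pure substitutes give uniqueness however strong they are, but the amount of complementarity that can be mixed with them is exponentially small in their strength. For smooth deterministic data and constant volatilities, the same threshold governs global classical solvability of the master equation.

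The proof of well-posedness writes \eqref{FBSDE} as a fixed point of a linear tracking problem. The resulting map is a contraction on the whole horizon for a Marcinkiewicz norm, which bounds the integral of a perturbation over each fraction of the population. The profile of this norm must satisfy a differential inequality, and \eqref{threshold} comes from solving it. Beyond the threshold, the same profile produces the counterexample.

Global results for nonlinear master equations usually rest on the sign of a quadratic form. This is the case for Lasry--Lions monotonicity \cite{LL,CDLL,CCD}, displacement monotonicity \cite{ARY,GMMZ} and anti-monotonicity \cite{MZ}; see \cite{JM} for recent progress on games of controls. Our condition allows the Lasry--Lions and displacement forms to be indefinite (Subsection \ref{sec:comp}). Graber and M\'esz\'aros \cite{GM} and Graber and Matter \cite{GMa} prove uniqueness through other monotonicity properties of the optimal response. Strategic complements alone give extremal equilibria, but not uniqueness \cite{Di}. In linear-quadratic models, a nondegenerate common noise can replace monotonicity \cite{LMWZ}. We know of no earlier result that covers nonlinear substitutes in \eqref{FBSDE} for all horizons and all strengths.

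Several ingredients come from elsewhere. The tracking formula is familiar from optimal trading \cite{GP,BSV}. Accretivity in a Banach norm is a classical tool for second order evolution equations \cite{PR}, and Marcinkiewicz norms belong to interpolation theory \cite{KPS}. The endpoint $\kappa=\infty$ is Hahn's condition for static oligopolies \cite{Ha,Co}, and our norm at that endpoint is in the spirit of the analysis of Cournot adjustment in \cite{TP}.

We treat a scalar state, a linear forward drift and additive noise. The linear theory of \cite{HL} also allows a vector $Y$ and mean field terms in the forward drift. Remark \ref{rem:limits} shows that neither can be kept in our class. We make no claim about state-dependent volatilities or non-quadratic control costs.

Section 2 fixes the notation. Section 3 proves well-posedness, extends it to a class of coefficients depending on the whole law, and gives examples. Section 4 proves that the threshold is sharp, and Section 5 treats the master equation.

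\section{Notations}

Let $(\Omega,\PP)=(\Omega^0\times\Omega^1,\PP^0\otimes\PP^1)$. The filtration $\mathbb F^0$ on $\Omega^0$ is generated by a Brownian motion $W^0$. The filtration $\mathbb F^1$ on $\Omega^1$ is generated by a Brownian motion $W$ and an independent, atomless, countably generated $\sigma$-field $\mathcal F^1_0$. Both Brownian motions may be multidimensional. We write $\mathbb F=(\mathcal F_t)$ for the augmented product filtration and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. Expectation and law in the variable $\omega^1$ are denoted by $\E^1$ and $\cL^1$, so that $\bar X_t=\E^1[X_t]$. We also use:
\begin{itemize}
\item $\mathbb S^2$, the continuous adapted processes with $\E\sup_t|X_t|^2<\infty$;
\item $\mathbb H^2$, the progressive processes with $\E\int_0^T|Z_t|^2dt<\infty$;
\item $\mathcal P_r$, the laws on $\R$ with a finite moment of order $r$, and $W_1$, the $1$-Wasserstein distance.
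\end{itemize}
A solution of \eqref{FBSDE} always has $X,Y\in\mathbb S^2$ and $Z,Z^0\in\mathbb H^2$.

We call $N:L^1(\Omega^1)\to[0,\infty]$ an \emph{admissible norm} if $N\ge\frac12\|\cdot\|_{L^1}$ and $N(\eta)=\sup_{\psi\in\Psi}\E^1[\eta\psi]$ for some symmetric set $\Psi\subset L^\infty(\Omega^1)$ that is stable under conditional expectations. The $L^r$ norms are admissible. Since $L^1(\Omega^1)$ is separable, countably many $\psi$ suffice in the supremum. For $p\in\{2,\infty\}$ and a progressive process $V$, set
\[
\|V\|_{p,N}=\sup_{0\le t\le T}\big\|N(V_t)\big\|_{L^p(\Omega^0)},
\]
and write $\|V\|_{p,r}$ when $N$ is the $L^r$ norm. Testing against $\psi\in\Psi$ gives, for $\eta\in L^1(\Omega)$,
\begin{equation}\label{jensen}
N(\E_t\eta)\le\E\big[N(\eta)\,\big|\,\mathcal F^0_t\big].
\end{equation}
By Fatou's lemma these extended norms are complete. Hence, if $\cT$ contracts $\|\cdot\|_{p,N}$ by a factor $q<1$ and $\|\cT V-V\|_{p,N}<\infty$, the iterates $\cT^kV$ converge to a process $V_\infty$ with
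\begin{equation}\label{banach}
\|V_\infty-V\|_{p,N}\le(1-q)^{-1}\|\cT V-V\|_{p,N}.
\end{equation}
All these norms dominate $\frac12\|\cdot\|_{2,1}$, so limits taken in different norms agree.

\section{Solvability for nonlinear mean field type FBSDEs}

Fix $K>0$, $\kappa\in[0,\infty]$ and $\vartheta\in[0,\infty)$. Put $\varphi_t=f(t,\cdot,\cdot)$ for $t<T$ and $\varphi_T=h$. Our assumptions are the following.
\begin{itemize}
\item[\textbf{(A1)}] The functions $b_1,b_2,f_2:[0,T]\to\R$ are deterministic, measurable and bounded by $K$. Moreover $\sigma,\sigma^0\in\mathbb H^2$ and $\xi\in L^2(\mathcal F^1_0)$. The map $\varphi:\Omega\times[0,T]\times\R^2\to\R$ is progressive, $\sup_t\E|\varphi_t(0,0)|^2<\infty$, and
\[
|\varphi_t(x,\bar x)-\varphi_t(x',\bar x')|\le K\big(|x-x'|+|\bar x-\bar x'|\big).
\]
\item[\textbf{(A2)}] We have $b_2\le0$ and, for every $(\omega,t)$ and almost every $(x,\bar x)$,
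\[
\partial_x\varphi_t\ge0,\qquad -\vartheta\,\partial_x\varphi_t\le\partial_{\bar x}\varphi_t\le\kappa\,\partial_x\varphi_t .
\]
If $\kappa=\infty$, the last inequality is omitted.
\end{itemize}

\begin{remark}
Mollifying $\varphi_t$ and differentiating along a segment, we see that (A2) implies
\begin{equation}\label{mono}
\varphi_t(x+u,\bar x+v)\ge\varphi_t(x,\bar x)\quad\text{whenever } u\ge\theta v\text{ for all real }\theta\in[-\kappa,\vartheta].
\end{equation}
The case where $b_2\ge0$ and $-\varphi$ satisfies the inequalities in (A2) reduces to ours by changing the sign of $Y$.
\end{remark}

Here is our main result.

\begin{Theorem}\label{main}
(i) Suppose $\vartheta\le\vartheta^*(\kappa)$. Under (A1)--(A2), FBSDE \eqref{FBSDE} has a unique solution for every $T>0$. The solutions starting from $\xi$ and $\xi'$ satisfy
\begin{equation}\label{stab}
\|X-X'\|_{\infty,1}\le C\,\E|\xi-\xi'|,\qquad
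\E\sup_{t\le T}\big(|X_t-X'_t|^2+|Y_t-Y'_t|^2\big)\le C\,\E|\xi-\xi'|^2,
\end{equation}
where $C$ depends only on $K$ and $T$.

(ii) Suppose $\vartheta>\vartheta^*(\kappa)$. For every $T>0$ there are data satisfying (A1)--(A2), for some $K$, such that \eqref{FBSDE} has at least three solutions.
\end{Theorem}

Part (ii) is proved in Section 4. For part (i), we first replace $(X_t,Y_t)$ by $(e^{-\int_0^tb_1}X_t,\,e^{\int_0^tf_2}Y_t)$. This removes $b_1$ and $f_2$, preserves (A2), and changes $K$ by a factor depending only on $K$ and $T$. We keep the same letters for the new data. By martingale representation, the system becomes
\begin{equation}\label{reduced}
X_t=\xi+M_t-\int_0^t\beta_sY_s\,ds,\qquad Y_t=\E_t\Big[\varphi_T(X_T,\bar X_T)+\int_t^T\varphi_s(X_s,\bar X_s)\,ds\Big].
\end{equation}
Here $\beta$ is deterministic, $0\le\beta\le K$, and $M\in\mathbb S^2$ is the sum of the two stochastic integrals.

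Put $\lambda=2K$ and consider the Riccati equation
\[
P_t=\lambda+\int_t^T(\lambda-\beta_sP_s^2)\,ds,\qquad\text{with}\quad \Gamma_{t,s}:=\exp\Big(-\int_t^s\beta_rP_r\,dr\Big).
\]
Variation of constants gives
\begin{equation}\label{weights}
P_t=\lambda\Big(\Gamma_{t,T}+\int_t^T\Gamma_{t,s}\,ds\Big).
\end{equation}
Hence $0<P\le\lambda(1+T)$, and $P$ exists on $[0,T]$. The number $q:=1-\Gamma_{0,T}$ is bounded away from $1$ in terms of $K$ and $T$. For a process $g$ with $\|g\|_{2,1}<\infty$, define
\[
A_t=\frac{\lambda}{P_t}\,\E_t\Big[\Gamma_{t,T}\,g_T+\int_t^T\Gamma_{t,s}\,g_s\,ds\Big],\qquad
(\cK g)_t=\int_0^t\Gamma_{s,t}\,\beta_sP_sA_s\,ds .
\]

\begin{lemma}\label{track}
For every admissible $N$ we have $\|\cK g\|_{p,N}\le q\|g\|_{p,N}$. If $\|g\|_{2,2}<\infty$, the linear system
\[
X_t=\xi+M_t-\int_0^t\beta_sY_s\,ds,\qquad Y_t=\lambda\,\E_t\Big[X_T-g_T+\int_t^T(X_s-g_s)\,ds\Big]
\]
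has a unique solution. It satisfies $X=\Theta^\xi+\cK g$, where $\Theta^\xi_t:=\Gamma_{0,t}\,\xi+M_t-(\cK M)_t$.
\end{lemma}

\begin{proof}
By \eqref{weights}, the weights defining $A_t$ are nonnegative with total mass $1$. The weights defining $(\cK g)_t$ are nonnegative with total mass $1-\Gamma_{0,t}\le q$. All of them are deterministic, so the bound follows from \eqref{jensen} and Minkowski's inequality.

For the second claim, replace $(X,g)$ by $(X-M,g-M)$, so that $M=0$. Given the forward equation, the product rule shows that the backward equation holds if and only if $V=PX-Y$ satisfies
\[
V_t=\E_t\Big[\lambda g_T+\int_t^T(\lambda g_s-\beta_sP_sV_s)\,ds\Big].
\]
The only solution is $V=PA$. The forward equation becomes $\dot X=-\beta P(X-A)$, which gives the formula.
\end{proof}

Consequently, $X$ solves \eqref{reduced} if and only if $\|X\|_{2,2}<\infty$ and
\begin{equation}\label{fix}
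X=\Theta^\xi+\cK\big[X-\lambda^{-1}\varphi(X,\bar X)\big].
\end{equation}
We now construct a norm for which the expression in brackets is nonexpansive in $X$. For $1\le\kappa<\infty$ and any $\vartheta\geq0$, let
\[
\rho(u)=(\kappa+\vartheta)e^{-\kappa u}-\vartheta,\qquad m_*=\frac{\kappa-1}{2\kappa}.
\]
Integrating, and using $1-2m_*=1/\kappa$, we obtain
\begin{equation}\label{ident}
\int_0^m(\rho(u)+\vartheta)\,du=1-\frac{\rho(m)}{\kappa},\qquad
\int_0^{m_*}\rho(u)\,du+\vartheta(1-m_*)=1+\frac{\vartheta-\rho(m_*)}{\kappa}.
\end{equation}
The threshold enters through the following observation:
\begin{equation}\label{sign}
\vartheta-\rho(m_*)=2\vartheta-(\kappa+\vartheta)e^{-(\kappa-1)/2}\quad\text{has the sign of}\quad\vartheta-\vartheta^*(\kappa).
\end{equation}

Increasing $\kappa$ or $\vartheta$ weakens (A2). For the proof of part (i) we may therefore assume that $\kappa\ge1$ and $\vartheta=\vartheta^*(\kappa)$. Define $\ell$ on $[0,1]$ by
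\[
\ell(m)=\int_0^m\max\{\rho(u),\vartheta\}\,du\quad\text{if }\kappa<\infty,\qquad\qquad \ell\equiv1\quad\text{if }\kappa=\infty .
\]
This function is concave, nondecreasing and $C^1$. With the convention $0/\infty=0$, it satisfies
\begin{equation}\label{profile}
\ell(1)=1,\qquad \ell'(m)\ge\vartheta,\qquad \ell(1-m)-\ell(m)\le\ell'(m)/\kappa .
\end{equation}
This is clear for $\kappa=\infty$. For finite $\kappa$ we have $\rho(m_*)=\vartheta$, so \eqref{ident} gives $\ell(1)=1$. If $m\le m_*$, then $\ell(1-m)=1-\vartheta m$, and the last relation in \eqref{profile} is an equality by \eqref{ident}. For $m\ge m_*$ its left side decreases and its right side is constant.

The corresponding Marcinkiewicz norm is
\begin{equation}\label{norm}
N_\kappa(\eta)=\sup_{\PP^1(S)>0}\frac{|\E^1[\eta\mathbf 1_S]|}{\ell(\PP^1(S))}.
\end{equation}
Thus $N_1$ is the $L^\infty$ norm and $N_\infty(\eta)=\max\{\E^1\eta^+,\E^1\eta^-\}$. Since $m\le\ell(m)\le1$, we have $\frac12\|\cdot\|_{L^1}\le N_\kappa\le\|\cdot\|_{L^\infty}$. For $0\le\psi\le1$, the layer cake formula and the concavity of $\ell$ give
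\[
|\E^1[\eta\psi]|\le N_\kappa(\eta)\int_0^1\ell\big(\PP^1(\psi>u)\big)du\le N_\kappa(\eta)\,\ell(\E^1\psi).
\]
Hence $N_\kappa$ is admissible, with $\Psi=\{\pm\psi/\ell(\E^1\psi):0\le\psi\le1,\ \psi\ne0\}$. The next lemma is the key estimate.

\begin{lemma}\label{key}
Assume (A1)--(A2) with $\kappa\ge1$ and $\vartheta=\vartheta^*(\kappa)$. For fixed $(t,\omega^0)$, the map $X\mapsto X-\lambda^{-1}\varphi_t(X,\E^1X)$ is nonexpansive for $N_\kappa$ on $L^2(\Omega^1)$.
\end{lemma}

\begin{proof}
Take $X,X'\in L^2(\Omega^1)$ and put
\[
\eta=X'-X,\qquad\nu=\E^1\eta,\qquad \Delta=\varphi_t(X',\E^1X')-\varphi_t(X,\E^1X).
\]
The assumptions are invariant under $\varphi\mapsto r^{-1}\varphi(r\,\cdot,r\,\cdot)$ for $r>0$, so we may suppose $N_\kappa(\eta)=1$. Fix a set $S$ with $m=\PP^1(S)>0$, and let
\[
s=\ell'(m),\qquad D=\ell(m)-\E^1[\eta\mathbf 1_S]\ge0 .
\]
We bound two quantities by the slack $D$. First, let $S'=S\cap\{\eta>s\}$ and $m'=\PP^1(S')$. Concavity gives $\ell(m')+s(m-m')\le\ell(m)$, and therefore
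\begin{equation}\label{slack1}
\E^1[(s-\eta)^+\mathbf 1_S]=s(m-m')+\E^1[\eta\mathbf 1_{S'}]-\E^1[\eta\mathbf 1_S]\le D .
\end{equation}
Second, by \eqref{profile},
\begin{equation}\label{slack2}
-\nu=-\E^1[\eta\mathbf 1_{S^c}]-\E^1[\eta\mathbf 1_S]\le\ell(1-m)-\ell(m)+D\le s/\kappa+D .
\end{equation}

Let $u=\max\{\eta,s\}$ and $v=\max\{\nu,-s/\kappa\}$. Then $-s/\kappa\le v\le1$ and $u\ge s\ge\vartheta$. Hence $u\ge\theta v$ for all real $\theta\in[-\kappa,\vartheta]$. Also $u-\eta=(s-\eta)^+$, and $0\le v-\nu\le D$ by \eqref{slack2}. From \eqref{mono} and the Lipschitz bound we get
\[
\Delta\ge-K\big[(s-\eta)^++D\big].
\]
Since $\lambda=2K$, it follows from \eqref{slack1} that
\[
\E^1\big[(\eta-\lambda^{-1}\Delta)\mathbf 1_S\big]\le\ell(m)-D+\tfrac12(D+mD)\le\ell(m).
\]
Exchanging $X$ and $X'$ gives the lower bound $-\ell(m)$.
\end{proof}

The solution itself need not have a finite Marcinkiewicz norm, so the iteration needs a suitable starting point. With Subsection \ref{sec:ext} in mind, we carry out this step for coefficients that depend on the whole conditional law.

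\begin{lemma}\label{abstract}
Let $\varphi_t(x,\mu)$, $\mu\in\mathcal P_1$, be progressive, nondecreasing in $x$, and $K$-Lipschitz in $x$ and in $W_1$, with $\sup_t\E|\varphi_t(0,\delta_0)|^2<\infty$. Let $N\le2\|\cdot\|_{L^\infty}$ be an admissible norm. Suppose that $X\mapsto X-\lambda^{-1}\varphi_t(X,\cL^1(X))$ is nonexpansive for $N$ on $L^2(\Omega^1)$, for every $(t,\omega^0)$. Then
\[
\cT^\xi V=\Theta^\xi+\cK\big[V-\lambda^{-1}\varphi(V,\cL^1(V))\big]
\]
has a unique fixed point $X$ with $\|X\|_{2,2}<\infty$. For every $V$ with $\|V\|_{2,2}<\infty$,
\begin{equation}\label{resid}
\|X-V\|_{p,1}\le C\|\cT^\xi V-V\|_{p,\infty}.
\end{equation}
The fixed points for $\xi$ and $\xi'$ satisfy $\|X-X'\|_{\infty,1}\le C\E|\xi-\xi'|$ and $\|X-X'\|_{2,2}\le C\|\xi-\xi'\|_{L^2}$. Here $C$ depends only on $K$ and $T$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the frozen problem.} Let $\mu$ be an $\mathbb F^0$-progressive flow of laws with $\sup_t\E W_1(\mu_t,\delta_0)^2<\infty$. Define $\cT^{\xi,\mu}$ like $\cT^\xi$, with $\mu$ in place of $\cL^1(V)$. The function $x\mapsto x-\lambda^{-1}\varphi_t(x,\mu_t)$ is $1$-Lipschitz. By Lemma \ref{track}, $\cT^{\xi,\mu}$ is therefore a $q$-contraction for every norm $\|\cdot\|_{p,r}$. It has a fixed point $X^{\xi,\mu}$ with finite norm $\|\cdot\|_{2,2}$, and no other fixed point with finite norm $\|\cdot\|_{2,1}$. Starting the iteration at $X^{\xi',\mu'}$ and using \eqref{banach}, we get
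\begin{equation}\label{frozen}
\|X^{\xi,\mu}-X^{\xi',\mu'}\|_{p,r}\le C\Big(\|\xi-\xi'\|_{L^r}+\sup_t\|W_1(\mu_t,\mu'_t)\|_{L^p(\Omega^0)}\Big).
\end{equation}

\textbf{Step 2: existence and uniqueness.} The map $\cT^\xi$ preserves the processes with finite norm $\|\cdot\|_{2,2}$, and on them it is a $q$-contraction for $\|\cdot\|_{p,N}$. Let $V$ be such a process with $\|\cT^\xi V-V\|_{p,\infty}<\infty$. By \eqref{banach}, its iterates converge to a process $X$ satisfying \eqref{resid}. Since $\cT^\xi$ is Lipschitz for $\|\cdot\|_{2,1}$, the limit $X$ is a fixed point. By Step 1 it equals $X^{\xi,\cL^1(X)}$, so $\|X\|_{2,2}<\infty$.

This applies with $p=2$ to $V=X^{\xi,\delta_0}$, because
\[
\|\cT^\xi V-V\|_{2,\infty}=\|\cT^{\xi,\cL^1(V)}V-\cT^{\xi,\delta_0}V\|_{2,\infty}\le\tfrac12\|V\|_{2,1}<\infty .
\]
So a fixed point exists. If $X$ and $X'$ are two fixed points, \eqref{frozen} gives $\|X-X'\|_{2,\infty}<\infty$. Then $\|X-X'\|_{2,N}$ is finite, and the contraction property forces $X=X'$.

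\textbf{Step 3: stability.} Let $X,X'$ correspond to $\xi,\xi'$, and put $V=X^{\xi',\cL^1(X)}$. By \eqref{frozen}, $\|V-X\|_{\infty,1}\le C\E|\xi-\xi'|$. Moreover,
\[
\|\cT^{\xi'}V-V\|_{\infty,\infty}=\|\cT^{\xi',\cL^1(V)}V-\cT^{\xi',\cL^1(X)}V\|_{\infty,\infty}\le\tfrac12\|V-X\|_{\infty,1}.
\]
Now \eqref{resid} bounds $\|X'-V\|_{\infty,1}$, which proves the first estimate. Inserting it into \eqref{frozen} with $p=r=2$ proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
By Lemma \ref{key}, Lemma \ref{abstract} applies with $N=N_\kappa$. Hence \eqref{fix}, and with it \eqref{reduced}, has a unique solution. The first estimate in \eqref{stab} is part of Lemma \ref{abstract}. The second follows from the bound on $\|X-X'\|_{2,2}$, from \eqref{reduced} and from Doob's inequality.
\end{proof}

\subsection{Extension to coefficients depending on the whole law}\label{sec:ext}

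By duality, the same condition applies to costs of the form $F(x)+x\,\pi(\mu)$, where the price $\pi$ is a general functional of the distribution. We write $\partial_\mu$ for the Lions derivative.

\begin{Theorem}\label{dual}
Let $\vartheta\le\vartheta^*(\kappa)$, and let $b_1,b_2,f_2,\sigma,\sigma^0,\xi$ be as in (A1), with $b_2\le0$. In \eqref{FBSDE}, replace $\varphi_t(X_t,\bar X_t)$ by $\gamma_t(X_t)+\pi_t(\cL^1(X_t))$. Assume that $\gamma,\pi$ are deterministic and measurable, that $\gamma_t(0)+\pi_t(\delta_0)$ is bounded, and that $\gamma_t$ and $\pi_t$ have continuous derivatives bounded by $K$. Assume also that, for all $v\in\R$ and $\mu\in\mathcal P_2$,
\[
\gamma_t'(v)\ge0,\qquad-\vartheta\,\gamma_t'(v)\le\partial_\mu\pi_t(\mu)(v)\le\kappa\,\gamma_t'(v),
\]
the last inequality being omitted if $\kappa=\infty$. Then the conclusions of Theorem \ref{main}(i) hold.
\end{Theorem}

\begin{proof}
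The reduction to \eqref{reduced} preserves the assumptions, and we may again take $\kappa\ge1$ and $\vartheta=\vartheta^*(\kappa)$. The map $\pi_t$ is $K$-Lipschitz in $W_1$, so it extends to $\mathcal P_1$. The norm
\[
N^*(\eta)=\sup\{\E^1[\eta\psi]:\psi\in L^\infty(\Omega^1),\ N_\kappa(\psi)\le1\}
\]
is admissible, and $\|\cdot\|_{L^1}\le N^*\le2\|\cdot\|_{L^\infty}$.

Let $\eta=X'-X$. Integrating along the segment from $X$ to $X'$, the increment of the coefficient takes the form $a\eta+\E^1[c\eta]$. Here $a,c$ are random variables bounded by $K$, and the random function $(x,\bar x)\mapsto ax+c\bar x$ satisfies (A2). For bounded $\psi$ with $N_\kappa(\psi)\le1$, Lemma \ref{key} gives
\[
\E^1\Big[\psi\Big(\eta-\frac{a\eta+\E^1[c\eta]}{\lambda}\Big)\Big]=\E^1\Big[\eta\Big(\psi-\frac{a\psi+c\,\E^1\psi}{\lambda}\Big)\Big]\le N^*(\eta).
\]
So Lemma \ref{abstract} applies with $N=N^*$, and we conclude as before.
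\end{proof}

For $(\kappa,\vartheta)=(\infty,0)$, the sign conditions say only that $\gamma_t$ is nondecreasing and that $\pi_t$ is nondecreasing for stochastic dominance.

\subsection{Comparison with known monotonicity conditions}\label{sec:comp}

\noindent\textbf{Example 1.} Let an agent with state $dX_t=\alpha_tdt+\sigma dW_t+\sigma^0dW^0_t$ minimize
\[
\E\Big[\int_0^T\big(\tfrac12\alpha_t^2+F(t,X_t,\bar X_t)\big)dt+G(X_T,\bar X_T)\Big],
\]
where $F$ and $G$ are convex in $x$, with Lipschitz derivatives $f=\partial_xF$ and $h=\partial_xG$. By the maximum principle, the equilibria are the solutions of \eqref{FBSDE} with $b_2=-1$ and $b_1=f_2=0$. Take $F=G=L(x-r(\bar x))$, where $L$ is convex and $L'$, $r$ are Lipschitz. For quadratic $L$, the results of \cite{HL,HL2} apply when $r'\le1$. Theorem \ref{main} gives a unique equilibrium for every such $L$ when $-\kappa\le r'\le\vartheta^*(\kappa)$ for some $\kappa$.

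\medskip
\noindent\textbf{Example 2.} Let $f=h=\tanh(x+k\bar x)$ with $k>0$. Then (A2) holds with $\vartheta=0$. Lasry--Lions monotonicity and displacement monotonicity require, respectively, that the forms
\[
Q_1=\E[\partial_{\bar x}f(X,\E X)\eta]\,\E\eta,\qquad Q_2=\E[\partial_xf(X,\E X)\eta^2]+Q_1
\]
be nonnegative for all $X,\eta\in L^2$. Let $X$ take the values $0,R,-R$ with probabilities $\frac12,\frac14,\frac14$. Let $\eta=1$ on $\{X=0\}$ and $\eta=-r$ elsewhere. As $R\to\infty$, we have $Q_1\to k(1-r)/4$ and $Q_2\to\frac12+k(1-r)/4$. So both forms take both signs, for every $k>0$.

\medskip
\noindent\textbf{Example 3.} Consider $J$ players who observe $W^0$. Player $i$ has the state $dX^i_t=\alpha^i_tdt+\sigma^i\,dW^0_t$, with a deterministic initial value, and the cost
\[
\E\int_0^T\Big[\frac{k_i}2|\alpha^i_t|^2+C_i(X^i_t,Q_t)\Big]dt,\qquad Q=\sum_jX^j,\quad k_i>0 .
\]
Suppose that each marginal cost $\partial_xC_i+\partial_QC_i$ is Lipschitz and nondecreasing in both $x$ and $Q$. These are the weak form of the conditions in \cite{Ha,Co}. Each cost is then convex in the player's own control. Identify $i$ with a uniformly distributed $\mathcal F^1_0$-measurable label. The first order conditions become \eqref{FBSDE}, with
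\[
f(x,\bar x)=k_i^{-1}(\partial_xC_i+\partial_QC_i)(x,J\bar x),\qquad h=0 .
\]
The iterates in Lemma \ref{abstract} depend on $\omega^1$ only through the label. Hence the game has exactly one open-loop Nash equilibrium, for every $J$ and $T$.

\section{Sharpness of the threshold}

The following result contains Theorem \ref{main}(ii). In this section there is no common noise, $W$ is real, and the solutions we construct are adapted to $\mathbb F^1$.

\begin{Theorem}\label{sharp}
Let $\vartheta>\vartheta^*(\kappa)$, $T>0$ and $\sigma\ge0$. There are a smooth function $\theta:[0,T]\to[-\kappa,\vartheta]$, a smooth function $g(t,x)$ that is nondecreasing in $x$ and bounded with all its derivatives, and an initial value $\xi$ with finitely many values, such that
\begin{equation}\label{counter}
X_t=\xi-\int_0^tY_s\,ds+\sigma W_t,\qquad Y_t=\E_t\int_t^Tg\big(s,X_s-\theta(s)\E[X_s]\big)\,ds
\end{equation}
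has at least three solutions.
\end{Theorem}

System \eqref{counter} describes a convex game of the kind in Example 1. Without noise it reads $\ddot X=g(t,X-\theta\,\E X)$, with $\dot X_T=0$. We first solve a linear version in which finitely many types of agents receive impulses. Given weights $p_j$, we write $\bar x=\sum_jp_jx_j$.

\begin{lemma}\label{paths}
Let $\vartheta>\vartheta^*(\kappa)$. There are finitely many weights $p_j>0$ with sum $1$, and nonzero continuous piecewise affine functions $x_j$ on $[0,T]$, with the following properties. Each $x_j$ vanishes at $0$ and is constant near $T$. For each break time $\tau$ there is a real $\theta_\tau\in[-\kappa,\vartheta]$ such that
\begin{equation}\label{kink}
\big(\dot x_j(\tau+)-\dot x_j(\tau-)\big)\big(x_j(\tau)-\theta_\tau\bar x(\tau)\big)>0
\end{equation}
for every $j$ for which $x_j$ has a break at $\tau$.
\end{lemma}

\begin{proof}
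\textbf{Step 1.} It suffices to find paths on $\R$ that satisfy \eqref{kink}, are constant on $(-\infty,-1]$ and on $[1,\infty)$, and each have a break. Indeed, before its first break, replace each path by the affine function that vanishes at $-R$ and has the same value at that break. Near $[-1,1]$, values and slopes change by $O(1/R)$. So \eqref{kink} persists for large $R$, and it remains to map $[-R,2]$ affinely onto $[0,T]$.

If $\vartheta>1$, take a single path going from $2$ to $1$ at constant speed on $[-1,1]$, with $\theta_{-1}=\vartheta$ and $\theta_1=0$. Otherwise $\kappa>1$ and $\vartheta>0$. Since $\vartheta^*(\kappa)\to0$ as $\kappa\to\infty$, we may then assume that $\kappa$ is finite.

\textbf{Step 2.} By \eqref{sign}, $\varepsilon:=(\vartheta-\rho(m_*))/\kappa$ is positive. Put $u_k=km_*/n$, and let $r_k$ be the average of $\rho$ over $[u_{k-1},u_k]$. Note that $r_k>-\vartheta$. Choose $n$ so large that
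\begin{equation}\label{fine}
r_k<\rho(u_k)+\kappa\varepsilon,\qquad k=1,\dots,n .
\end{equation}
Use the indices $-n,\dots,n$, with weights $p_0=1/\kappa$ and $p_{\pm k}=m_*/n$. For a small $\delta\in(0,1)$, let $\tau_k=-1+\delta^{n+1-k}$. Each path decreases at constant speed on one interval and is constant on either side of it:
\begin{itemize}
\item $x_0$ goes from $\vartheta$ to $-\vartheta$ on $[-1,1]$;
\item $x_k$ goes from $\vartheta$ to $-r_k$ on $[-1,\tau_k]$, for $k=1,\dots,n$;
\item $x_{-k}(t)=-x_k(-t)$, for $k=1,\dots,n$.
\end{itemize}
The symmetry $x_{-j}(-t)=-x_j(t)$ changes the sign of both factors in \eqref{kink}. So it is enough to check the breaks at negative times.

At time $-1$, the slopes of $x_0,\dots,x_n$ jump downward. By \eqref{ident}, $\bar x(-1)=1+\varepsilon$. With $\theta_{-1}=\vartheta$, the second factor in \eqref{kink} equals $-\vartheta\varepsilon<0$, as required.

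At time $\tau_k$, only $x_k$ has a break, and its slope jumps upward. The paths $x_1,\dots,x_k$ have completed their motion, and all the others have moved by $O(\delta)$. By \eqref{ident},
\[
\bar x(\tau_k)=1+\varepsilon-\int_0^{u_k}(\rho(u)+\vartheta)\,du+O(\delta)=\varepsilon+\frac{\rho(u_k)}{\kappa}+O(\delta).
\]
With $\theta_{\tau_k}=-\kappa$, the second factor equals $-r_k+\kappa\varepsilon+\rho(u_k)+O(\delta)$. By \eqref{fine}, it is positive for small $\delta$.
\end{proof}

\begin{lemma}\label{det}
With the same weights, there are smooth functions $a_j\ge0$ and $\theta:[0,T]\to[-\kappa,\vartheta]$ with the following property. For the system
\begin{equation}\label{linear}
\ddot x_j=a_j(t)\big(x_j-\theta(t)\bar x\big),\qquad\dot x_j(T)=0,
\end{equation}
the linear map $\Phi:x(T)\mapsto x(0)$ has negative determinant.
\end{lemma}

\begin{proof}
Choose $\theta$ smooth and equal to $\theta_\tau$ near each break time $\tau$. First let $a_j=\sum_\tau\alpha_{j\tau}\delta_\tau$, where the sum runs over the breaks of $x_j$. Equation \eqref{linear} then means that the paths are piecewise affine and that $\dot x_j$ jumps by $\alpha_{j\tau}(x_j-\theta_\tau\bar x)$ at $\tau$.

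Changing one $\alpha_{j\tau}$ by an amount $c$ changes $\Phi$ by $c$ times a fixed matrix of rank at most one. So $d(\alpha)=\det\Phi$ is affine in each variable, and is therefore a harmonic polynomial. Clearly $d(0)=1$. By Lemma \ref{paths}, $d(\alpha^*)=0$ for some $\alpha^*$ whose entries are all positive. A nonconstant harmonic function has no local minimum, so $d(\alpha)<0$ for some $\alpha$ with positive entries.

Finally, replace the Dirac masses by smooth nonnegative bumps of mass one. As their width tends to zero, the matrices $\Phi$ converge to the one with impulses. So the determinant is negative for narrow bumps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\textbf{Step 1: the case $\sigma=0$.} Let $\chi$ be smooth, odd and nondecreasing, with $\chi'(0)=1$ and $\chi=1$ on $[2,\infty)$. Define reference paths by
\[
\ddot z_j=\sum_{i<j}a_i-\sum_{i>j}a_i,\qquad z_j(T)=Rj,\qquad\dot z_j(T)=0,
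\]
where $R$ is so large that $z_{j+1}-z_j\ge3$ on $[0,T]$. Set
\[
g(t,x)=\sum_ia_i(t)\,\chi\big(x-z_i(t)+\theta(t)\bar z(t)\big).
\]
Then $z$ solves the system
\[
\ddot x_j=g\big(t,x_j-\theta(t)\bar x\big),\qquad\dot x_j(T)=0,
\]
and the linearization of this system along $z$ is \eqref{linear}.

The map $S:x(T)\mapsto x(0)$ defined by this system is smooth. It differs from the identity by a bounded map, so its Brouwer degree is $1$. Its Jacobian determinant is negative near $z(T)$. By Sard's theorem, $S$ has a regular value $(w_j)$, with distinct coordinates, that has a preimage where the Jacobian determinant is negative. Since the degree is $1$, there are at least two further preimages. Let $\xi=w_j$ with probability $p_j$. We obtain three solutions of \eqref{counter} with $\sigma=0$.

\textbf{Step 2: the case $\sigma>0$.} For $\nu\in C([0,T])$, replace $\E[X_s]$ by $\nu_s$ in \eqref{counter}. Step 1 of the proof of Lemma \ref{abstract} uses no restriction on $\theta$, so this frozen problem has a unique solution. Let $\mathcal B_\sigma(\nu)$ be its mean. The solutions of \eqref{counter} correspond one to one to the fixed points of $\mathcal B_\sigma$.

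The map $\mathcal B_\sigma$ is continuous by \eqref{frozen}. It is compact because $|Y|\le T\|g\|_\infty$. The noise enters the frozen problem only through $\Theta^\xi$, so \eqref{banach} gives
\[
\sup_\nu\|\mathcal B_\sigma(\nu)-\mathcal B_0(\nu)\|_\infty\le C\sigma .
\]
Also $\mathcal B_0$ is $C^1$, since the fixed point of a smooth uniform contraction depends smoothly on parameters.

Consider one of the three fixed points from Step 1. An element of the kernel of $I-D\mathcal B_0$ at that point is the mean of a solution of the linearized system that vanishes at time $0$. Such a solution is zero, because $(w_j)$ is a regular value of $S$. A fixed point of a compact $C^1$ map at which this kernel is trivial is isolated and has Leray--Schauder index $\pm1$ (see \cite{De}). Hence all three fixed points persist for small $\sigma>0$.

Finally, multiplying $(X,Y)$ by $c>0$ replaces $(\xi,\sigma,g)$ by $(c\xi,c\sigma,c\,g(t,\cdot/c))$. This gives every $\sigma>0$.
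\end{proof}

\begin{remark}\label{rem:limits}
Two features of the linear theory in \cite{HL} are lost as soon as $\partial_x\varphi$ may differ between agents, as it may under (A1). In both examples below, $\xi=0$, there is no noise, and the coefficients are linear but depend on an $\mathcal F^1_0$-measurable type. Each example has a nonzero solution besides the zero solution.

(a) Mean field terms in the forward drift. Apply Lemma \ref{det} with $(\kappa,\vartheta)=(5,\frac12)$. Multiply the $a_j$ by a common factor in $(0,1)$ so that $\det\Phi=0$, and let $x$ be a nonzero solution of \eqref{linear} with $x(0)=0$. For an agent of type $j$, put $X=x_j-\theta\bar x$ and $Y=-\dot x_j$. Then
\[
\dot X=-Y+\theta\,\E[Y]-\frac{\dot\theta}{1-\theta}\,\E[X],\qquad-\dot Y=a_jX,\qquad X_0=Y_T=0 .
\]
The driver does not involve the mean, and the sign conditions of \cite{HL} hold because $\theta<1$.

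(b) A vector backward component. Let $\dot X=-\beta_1Y^1-\beta_2Y^2$ with deterministic $\beta_i\ge0$, and let both components of $f$ and $h$ satisfy (A2). Then uniqueness can fail for every $(\kappa,\vartheta)\ne(0,0)$.

To see this, assume $\kappa,\vartheta\le1$, and pick $\theta_0\in(-\kappa,\vartheta)$ and a nonzero $\theta_1\in[-\kappa,\vartheta]$. Let $T=3$. Let $x_1$ be smooth and concave, linear on $[0,1]$ with $x_1(0)=0$, and equal to $1$ on $[2,3]$. Let $\nu$ be smooth, with $\nu(0)=0$, $\theta_1\nu=2$ on $[1,2]$ and $\nu(3)=1/(2-\theta_0)$. Put $x_2=2\nu-x_1$, so that $x_2(3)=\theta_0\nu(3)$. Fix $R>\|\dot x_2\|_\infty$, and let $\beta_1=\frac12(1-\dot x_2/R)$ and $\beta_2=1-\beta_1$.

Take two types of equal probability. For the first, let $h=0$ and
\[
f^1=f^2=\frac{\ddot x_1}{x_1-2}\,(x-\theta_1\bar x).
\]
For the second, let $f=0$, $h^1=c_1(x+\kappa\bar x)$ and $h^2=c_2(x-\vartheta\bar x)$, with $c_1,c_2>0$ chosen so that $h(x_2(3),\nu(3))=(R,-R)$. Then the paths $x_1,x_2$ form a solution, with $Y=(-\dot x_1,-\dot x_1)$ and $Y=(R,-R)$ respectively.
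\end{remark}

\section{Classical solutions of the master equation}

In this section we add a regularity assumption.
\begin{itemize}
\item[\textbf{(A3)}] The functions $b_1,b_2,f_2$ are continuous, and $\sigma,\sigma^0$ are constant. The functions $f,h$ are deterministic and $C^\infty$ in $(x,\bar x)$. They and their derivatives in $(x,\bar x)$ are jointly continuous, and all these derivatives of order at least one are bounded.
\end{itemize}
Write $\bar\mu$ for the mean of $\mu$, $\varsigma=\frac12(|\sigma|^2+|\sigma^0|^2)$ and $B(t,x,\mu)=b_1(t)x+b_2(t)U(t,x,\mu)$. The master equation for the decoupling field $U:[0,T]\times\R\times\mathcal P_2\to\R$ of \eqref{FBSDE} is
\begin{equation}\label{master}
\left\{\begin{aligned}
&\partial_tU+B(t,x,\mu)\,\partial_xU+\varsigma\,\partial_{xx}U+f(t,x,\bar\mu)+f_2(t)U\\
&\quad+\int\Big[B(t,v,\mu)\,\partial_\mu U(v)+\varsigma\,\partial_v\partial_\mu U(v)+|\sigma^0|^2\partial_x\partial_\mu U(v)\Big]\mu(dv)\\
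&\quad+\frac{|\sigma^0|^2}{2}\iint\partial^2_\mu U(v,v')\,\mu(dv)\mu(dv')=0,\\
&U(T,x,\mu)=h(x,\bar\mu).
\end{aligned}\right.
\end{equation}
By a classical solution we mean a continuous $U$ for which the derivatives in \eqref{master} exist and are jointly continuous, and all of them except $\partial_tU$ are bounded.

We use It\^o's formula along conditional laws \cite[Vol.~II, Section 4.3]{CD}. It states the following. Let $U$ have the regularity just described. Let $X$ and $X'$ be It\^o processes with volatilities $\sigma,\sigma^0$ and with square integrable drifts and initial values. Then the drift of $U(t,X'_t,\cL^1(X_t))$ is the sum of the derivative terms in \eqref{master}, with $B(t,x,\mu)$ and $B(t,v,\mu)$ replaced by the drifts of $X'$ and of a conditionally independent copy of $X$.

\begin{Theorem}\label{thm:master}
If $\vartheta\le\vartheta^*(\kappa)$ and (A1)--(A3) hold, then \eqref{master} has a unique classical solution for every $T>0$. It satisfies
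\begin{equation}\label{Ulip}
|U(t,x,\mu)-U(t,x',\mu')|\le C\big(|x-x'|+W_1(\mu,\mu')\big),
\end{equation}
where $C$ depends only on $K$ and $T$. If $\vartheta>\vartheta^*(\kappa)$, there are data satisfying (A1)--(A3), with $\sigma^0=0$, for which \eqref{master} has no classical solution.
\end{Theorem}

\begin{proof}
In Steps 1--4 we assume $\vartheta\le\vartheta^*(\kappa)$.

\textbf{Step 1: an equation for the mean.} Fix $t$ and pose \eqref{FBSDE} on $[t,T]$, with the filtrations built from the Brownian increments after $t$. All bounds below are uniform in $t$. Let $\nu^*$ be the conditional mean of the solution starting from $0$. Let $\mathcal N$ be the Banach space of $\mathbb F^0$-progressive processes with finite norm $\|\cdot\|_{\infty,\infty}$.

For $(x,n)\in\R\times\mathcal N$, let $(X^{x,n},Y^{x,n})$ solve the frozen problem, with initial value $x$ and with $\nu^*+n$ in place of $\bar X$. In the variables of \eqref{reduced}, the difference $X^{x,n}-X^{0,0}$ is the fixed point of
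\[
V\mapsto\Gamma_{t,\cdot}\,x+\cK\Big[V-\lambda^{-1}\big(\varphi(X^{0,0}+V,\nu^*+n)-\varphi(X^{0,0},\nu^*)\big)\Big].
\]
This map is a $q$-contraction on the bounded progressive processes. By (A3) and Taylor's formula, it is $C^\infty$ in $(x,n,V)$, with bounded derivatives of every positive order. Its fixed point has the same regularity in $(x,n)$. So do the maps
\[
R(x,n)=\E^1[X^{x,n}]-\nu^*\in\mathcal N,\qquad u(x,n)=Y^{x,n}_t\in\R .
\]

The frozen solution with a random initial value $\xi$ of law $\mu$ is obtained by substituting $x=\xi$. This is clear for simple $\xi$ and follows from \eqref{frozen} in general. By Theorem \ref{main}(i), the conditional mean of the solution of \eqref{FBSDE} is therefore $\nu^*+n(\mu)$, where $n(\mu)$ is the unique solution in $\mathcal N$ of
\begin{equation}\label{meaneq}
n=\int R(v,n)\,\mu(dv).
\end{equation}
Moreover, \eqref{stab} gives $\|n(\mu)-n(\mu')\|_{\infty,\infty}\le CW_1(\mu,\mu')$. Define
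\[
U(t,x,\mu)=u(x,n(\mu)).
\]
Estimate \eqref{Ulip} follows from \eqref{frozen} with $p=r=\infty$ and from the backward equation.

\textbf{Step 2: the linearized equation.} We claim that the operator
\[
\Lambda_\mu=I-\int\partial_nR(v,n(\mu))\,\mu(dv)
\]
is invertible on $\mathcal N$, and that $\|\Lambda_\mu^{-1}\|\le C$. Let $a$ and $c$ be $\partial_x\varphi$ and $\partial_{\bar x}\varphi$ evaluated along the solution of \eqref{FBSDE}. The integral term maps $n$ to $\E^1[V]$, where $V$ solves the frozen problem with $\xi=0$, $M=0$ and coefficient $a_sx+c_sn_s$.

Hence $\Lambda_\mu n=k$ holds if and only if $n=k+\E^1[V]$, where $V$ solves the mean field problem with $\xi=0$, $M=0$ and the random coefficient
\[
(x,\bar x)\mapsto a_sx+c_s\bar x+c_sk_s .
\]
This coefficient satisfies (A1)--(A2), so $V$ exists and is unique. Applying \eqref{resid} to the zero process gives $\|V\|_{\infty,1}\le C\|k\|_{\infty,\infty}$. The claim follows.

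\textbf{Step 3: derivatives in $x$ and $\mu$.} Let $\xi,\eta\in L^2$. Write \eqref{meaneq} for the law of $\xi+\varepsilon\eta$, and apply the implicit function theorem in $(\varepsilon,n)$. This identifies the derivatives
\[
\partial_\mu n(\mu)(v)=\Lambda_\mu^{-1}\partial_xR(v,n(\mu)),\qquad
\partial_\mu U(t,x,\mu)(v)=\partial_nu(x,n(\mu))\,\partial_\mu n(\mu)(v).
\]
Consider the functions of $\mu$ and finitely many real variables that are built from $\Lambda_\mu^{-1}$ and from the derivatives of positive order of $R$ and $u$ at $n(\mu)$. The permitted operations are sums, composition of multilinear maps, and integration of one real variable against $\mu$. All these functions are bounded. The class is stable under differentiation in the real variables. It is also stable under $\partial_\mu$, by the chain rule and the identities
\[
\partial_\mu\Lambda_\mu^{-1}=-\Lambda_\mu^{-1}(\partial_\mu\Lambda_\mu)\Lambda_\mu^{-1},\qquad
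\partial_\mu\Big[\int G(w,\mu)\mu(dw)\Big](v)=\partial_wG(v,\mu)+\int\partial_\mu G(w,\mu)(v)\,\mu(dw).
\]
The class contains $\partial_xU$ and $\partial_\mu U$. Thus all derivatives of $U(t,\cdot,\cdot)$ of positive order exist and are bounded uniformly in $t$. They are therefore uniformly Lipschitz in the real variables and in $W_1$. In particular, the directional derivatives computed above are Fr\'echet derivatives in $L^2$.

\textbf{Step 4: the equation.} Let $(X,Y)$ solve \eqref{FBSDE} on $[t,T]$ with initial law $\mu$. Put $\mu_s=\cL^1(X_s)$ and $(X',Y')=(X^{x,n(\mu)},Y^{x,n(\mu)})$. Condition on the common noise up to a time $s>t$. On $[s,T]$, the two pairs then solve the mean field problem with initial law $\mu_s$ and its frozen version, and their initial values are independent of the later increments. By uniqueness, $Y_s=U(s,X_s,\mu_s)$ and $Y'_s=U(s,X'_s,\mu_s)$. Hence
\begin{equation}\label{flow}
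U(t,x,\mu)=\E\Big[U(s,X'_s,\mu_s)+\int_t^s\big(f(r,X'_r,\bar\mu_r)+f_2(r)Y'_r\big)dr\Big].
\end{equation}
Together with \eqref{Ulip}, this shows that $U$ is $\frac12$-H\"older continuous in $t$, for fixed $(x,\mu)$.

By Step 3, each derivative of $U$ is a limit, uniformly in $t$, of difference quotients of a derivative $G$ of lower order. For $\partial_\mu G(\mu)(v)$, one uses
\[
\varepsilon^{-2}\Big[G\big((1-\varepsilon)\mu+\varepsilon\delta_{v+\varepsilon}\big)-G\big((1-\varepsilon)\mu+\varepsilon\delta_v\big)\Big].
\]
By induction, all these derivatives are continuous in $t$, and hence jointly continuous.

Now apply It\^o's formula to $r\mapsto U(s,X'_r,\mu_r)$ in \eqref{flow}, divide by $s-t$, and let $s\downarrow t$. The right derivative of $U$ in $t$ exists and is given by \eqref{master}. It is continuous, so $U$ is $C^1$ in $t$ and is a classical solution.

\textbf{Step 5: uniqueness and sharpness.} Let $\tilde U$ be any classical solution and $(X,Y)$ any solution of \eqref{FBSDE}. By It\^o's formula, the process $D_s=Y_s-\tilde U(s,X_s,\cL^1(X_s))$ vanishes at $T$, and its drift is bounded by $C(|D_s|+\E^1|D_s|)$. Gronwall's lemma gives $D=0$. The same argument then applies to the frozen solution starting from $x$ at time $t$. It gives $\tilde U(t,x,\mu)=U(t,x,\mu)$.

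The proof that $D=0$ does not use (A2). When $D=0$, the process $X$ solves a conditional McKean--Vlasov SDE with Lipschitz coefficients. So if a classical solution exists, \eqref{FBSDE} has at most one solution. The data of Theorem \ref{sharp} satisfy (A1)--(A3) and give three solutions, so they admit no classical solution.
\end{proof}

\end{document}
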